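# A Short Proof of the Characterization of Parameter Priors for Discrete DAG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rusakov and Geiger determined the positive, twice differentiable priors on a two-way table that satisfy global parameter independence. From this they deduced a minimal set of independence assumptions under which the prior of a discrete DAG model must be Dirichlet. Their proof passes through a long sequence of partial differential equations.

We derive both theorems from one identity, which says that rescaling a row of a table commutes with rescaling a column. The same argument yields the globally independent priors for any number of nodes and states, confirming a conjecture of Rusakov and Geiger. We also show that continuity can replace differentiability throughout.

## 1 Introduction

A Directed Acyclic Graph (DAG) model writes a joint distribution as a product of conditional distributions, one for each node. Learning such a model by Bayesian methods requires a prior on these conditional distributions. Two assumptions of Spiegelhalter and Lauritzen [15] make the prior manageable. Under global independence, the parameters of different nodes are independent. Under local independence, so are the parameters of one node for different values of its parents.

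These assumptions become very restrictive when imposed on several orderings of the variables. Geiger, Heckerman and Chickering [6, 7, 9] showed that together they force a Dirichlet prior, and Járai [10] studied the regularity of the underlying functional equation. Later characterizations dispense with densities, notably through the method of moments [12]; see also [2, 13]. They are more general in this respect than the results below, but they concern the Dirichlet conclusion and not the effect of global independence alone.

Priors that satisfy only global independence are the strong hyper Markov laws of Dawid and Lauritzen [4]. Geiger and Heckerman [6] stated their form for a $2\times2$ table, and remarked that for two variables, local independence in one network then suffices for a Dirichlet prior. Byrne and Dawid [3] showed that reweighting such a law by a function of the odds ratios gives another one. Rusakov and Geiger [14] found the general form for all two-way tables (their Theorem 2) and for binary networks (their Theorem 6). They used the former to obtain a minimal set of assumptions for a Dirichlet prior (their Theorem 9). Their proof of the two-way result, the only one we know, takes about fifty displayed equations, and each of the other two theorems requires solving a further functional equation.

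This paper proves all three theorems at full strength from one short lemma (Lemma 3). The lemma is obtained by equating two mixed derivatives and comparing two tables with the same margins. No earlier characterization theorem is used. Beyond calculus and linear algebra, we need only the fact that a continuous additive function on a finite-dimensional real vector space is linear.

## 2 DAG Models and Tables

Let $X_1,\dots,X_n$, $n\ge2$, be discrete variables, where $X_q$ takes values in $D_q=\{1,\dots,d_q\}$ and $d_q\ge2$. Put $D=D_1\times\dots\times D_n$. A *table* is an array $\theta=(\theta_x)_{x\in D}$ of positive numbers. For tables and vectors alike, $|\theta|$ is the sum of the entries and $\theta^\gamma=\prod_x\theta_x^{\gamma_x}$. The tables with $|\theta|=1$ form the open simplex $\Delta$ of joint distributions.

A *complete DAG model* is given by an ordering of the variables. The *parameters* of a node are its conditional probabilities given its predecessors. By the chain rule of probability, the parameters of all nodes form smooth coordinates on $\Delta$ and range over a product of open simplices.

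### 2.1 Priors and Parameter Independence

A *prior* is a probability density $p$ on $\Delta$. It is *Dirichlet* if $p(\theta)=C\theta^\gamma$, in which case integrability forces every $\gamma_x>-1$. We adopt the regularity assumption of [14]. The other standing assumptions of that paper hold automatically for these models.

**Assumption 1 (Regularity)** The prior is everywhere positive and twice differentiable.

**Definition** The parameters of a node are *globally independent* in a complete model if they are independent of the collection of all other parameters of that model. A prior is *globally independent* if in every complete model the parameters of the $n$ nodes are mutually independent.

**Definition** The parameters of a node are *locally independent* if its conditional distributions, one for each value of its predecessors, are mutually independent.

Under Assumption 1, independence means that the density factors at every point. Indeed, if $\pi(y,z)$ is a positive continuous density of two independent vectors, then $\pi(y,z)\pi(y',z')=\pi(y,z')\pi(y',z)$ holds almost everywhere, and hence everywhere. Fixing $y'$ and $z'$ gives positive factors that are as smooth as $\pi$.

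The starting point of [14] is the following result, which we shall recover as a special case of Theorem 7.

**Theorem 1 (Heckerman, Geiger and Chickering [9])** A prior is Dirichlet if every node has globally and locally independent parameters under both orderings $(X_1,\dots,X_n)$ and $(X_n,X_1,\dots,X_{n-1})$.

## 3 Networks with Two Nodes

For two variables, $\theta$ is a $k\times l$ matrix with $k,l\ge2$. Define

$$
r_i=\sum_j\theta_{ij},\qquad c_j=\sum_i\theta_{ij},\qquad z_{ij}=\frac{\theta_{ij}}{r_i},\qquad w_{ij}=\frac{\theta_{ij}}{c_j}.
$$

On $\Delta$, the parameters of the two complete models are $(r,z)$ and $(c,w)$. The Jacobian of $(r,z)\mapsto\theta$ is $\prod_i r_i^{\,l-1}$, as one sees by using $r$ and the entries $\theta_{ij}=r_iz_{ij}$, $j<l$, as linear coordinates. Likewise, the Jacobian of $(c,w)\mapsto\theta$ is $\prod_jc_j^{\,k-1}$. Each Jacobian depends only on a margin, so $p$ is globally independent if and only if

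$$
p(\theta)=F(r)\,g(z)=G(c)\,f(w),\qquad\theta\in\Delta, \tag{1}
$$

for some positive, twice differentiable functions $F,g,G,f$.

**Theorem 2 ([14, Theorem 2])** A prior satisfies Equation 1 if and only if

$$
p(\theta)=\theta^\gamma\,H\left(\left\{\frac{\theta_{ij}\,\theta_{i+1,j+1}}{\theta_{i+1,j}\,\theta_{i,j+1}}\right\}_{i<k,\ j<l}\right) \tag{2}
$$

for some real constants $\gamma_{ij}$ and some positive, twice differentiable function $H$ of $(k-1)(l-1)$ variables.

The normalizing constant is absorbed in $H$. The next subsection contains the whole proof.

### 3.1 Solving the Functional Equation

We drop the constraint $|\theta|=1$, so that rows and columns can be rescaled freely. Write $[a]$ for the diagonal matrix with diagonal $a$.

**Lemma 3** If $p$ satisfies Equation 1, then there are $\lambda\in\mathbb R$, $\alpha\in\mathbb R^k$ and $\beta\in\mathbb R^l$ such that the extension $P(\theta)=|\theta|^\lambda\,p(\theta/|\theta|)$ satisfies

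$$
P([a]\,\theta\,[b])=a^\alpha\,b^\beta\,P(\theta) \tag{3}
$$

for all tables $\theta$ and all positive vectors $a,b$.

**Proof:** Let $L(\theta)=\log p(\theta/|\theta|)$. The operators

$$
R_i=\sum_j\theta_{ij}\frac{\partial}{\partial\theta_{ij}},\qquad C_j=\sum_i\theta_{ij}\frac{\partial}{\partial\theta_{ij}}
$$

differentiate along the rescalings of row $i$ and of column $j$. They commute, because their coefficients are constant in the coordinates $\log\theta_{ij}$.

Rescaling a row does not change $z$, and rescaling a column does not change $w$. Equation 1 therefore gives

$$
R_iL=A_i(r),\qquad C_jL=B_j(c),
$$

where $A_i(r)=r_i\,\partial_i\big(\log F(r/|r|)\big)$ and $B_j(c)=c_j\,\partial_j\big(\log G(c/|c|)\big)$ are differentiable and homogeneous of degree zero. Since $C_jr_s=\theta_{sj}$ and $R_ic_t=\theta_{it}$, the identity $C_jR_iL=R_iC_jL$ reads

$$
\sum_s\theta_{sj}\,\partial_sA_i(r)=\sum_t\theta_{it}\,\partial_tB_j(c). \tag{4}
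$$

Let $r,c$ be any positive probability vectors, and let $u\in\mathbb R^k$ and $v\in\mathbb R^l$ each have sum zero. For small $\varepsilon>0$, the tables $rc^T$ and $rc^T+\varepsilon uv^T$ both have margins $r$ and $c$. Subtracting Equation 4 at the first from Equation 4 at the second gives

$$
v_j\,\big(u\cdot\nabla A_i(r)\big)=u_i\,\big(v\cdot\nabla B_j(c)\big). \tag{5}
$$

The variables are now separated. Make one choice of $j,v,c$ with $v_j=1$, and set $\lambda=-v\cdot\nabla B_j(c)$. Then $u\cdot\nabla A_i(r)=-\lambda u_i$ for all $i,u,r$. Substituting this into Equation 5 with $u_i\neq0$ gives $v\cdot\nabla B_j(c)=-\lambda v_j$ for all $j,v,c$.

Thus $A_i(r)+\lambda r_i$ and $B_j(c)+\lambda c_j$ have zero derivative along their simplices, and equal constants $\alpha_i$ and $\beta_j$ there. By homogeneity, on all tables,

$$
R_i\log P=A_i(r)+\lambda\frac{r_i}{|r|}=\alpha_i,\qquad C_j\log P=B_j(c)+\lambda\frac{c_j}{|c|}=\beta_j .
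$$

Integrating along each row and column rescaling gives Equation 3. ■

**Proof of Theorem 2:** Suppose Equation 1 holds. Taking constant vectors $a,b$ in Equation 3 shows that $\sum_i\alpha_i=\sum_j\beta_j=\lambda$. Hence the matrix

$$
\gamma_{ij}=\frac{\alpha_i}{l}+\frac{\beta_j}{k}-\frac{\lambda}{kl}
$$

has row sums $\alpha$ and column sums $\beta$. By Equation 3, $Q(\theta)=P(\theta)/\theta^\gamma$ is unchanged when rows and columns are rescaled. With $a_i=\theta_{11}/\theta_{i1}$ and $b_j=1/\theta_{1j}$ we obtain

$$
Q(\theta)=Q(\omega),\qquad \omega_{ij}=\frac{\theta_{ij}\theta_{11}}{\theta_{i1}\theta_{1j}}=\prod_{s<i,\ t<j}\frac{\theta_{st}\,\theta_{s+1,t+1}}{\theta_{s+1,t}\,\theta_{s,t+1}} .
$$

Since $Q$ is positive and twice differentiable, this is Equation 2.

Conversely, the odds ratios in Equation 2 take the same values at $\theta$, $z$ and $w$. Also $\theta^\gamma=r^\alpha z^\gamma=c^\beta w^\gamma$, where $\alpha$ and $\beta$ are the margins of $\gamma$. So Equation 2 implies Equation 1. ■

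## 4 Networks with Many Nodes: Global Independence Alone

As in [14], we pass to two nodes by merging all variables but one. For a node $X_q$, arrange $\theta$ as a matrix whose rows are indexed by the values of $X_q$ and whose columns are indexed by the joint values of the other variables.

**Lemma 4** Suppose the parameters of $X_q$ are globally independent in some complete model where $X_q$ is first, and in some complete model where $X_q$ is last. Then Equation 1 holds for this matrix.

**Proof:** In the first model the parameters of $X_q$ are $r$. The remaining parameters are in smooth one-to-one correspondence with $z$, by the chain rule applied within each row. In the second model the parameters of $X_q$ are $w$, and the remaining ones correspond in the same way to $c$. Hence $r$ is independent of $z$, and $c$ is independent of $w$. ■

We also note that the Jacobian of every complete model is a product of powers of its conditional probabilities. Splitting off the last node contributes $\prod_jc_j^{\,k-1}$, each $c_j$ is a product of conditional probabilities of earlier nodes, and the claim follows by induction on $n$.

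### 4.1 Binary Variables

When every $d_q=2$, call $x\in D$ even or odd according to the number of its coordinates that equal 1.

**Theorem 5 ([14, Theorem 6])** For binary variables, a prior is globally independent if and only if

$$
p(\theta)=\theta^\gamma\,H\left(\frac{\prod_{x\text{ even}}\theta_x}{\prod_{x\text{ odd}}\theta_x}\right) \tag{6}
$$

for some real constants $\gamma_x$ and some positive, twice differentiable function $H$.

This is the binary case of the next theorem, which we prove directly.

### 4.2 Arbitrary Variables

For $S\subseteq\{1,\dots,n\}$, let $x^S$ be $x$ with its coordinates in $S$ reset to 1. The highest-order odds ratios, familiar from log-linear models [11], are

$$
\omega_x=\prod_{S\subseteq\{1,\dots,n\}}(\theta_{x^S})^{(-1)^{|S|}} . \tag{7}
$$

If some $x_q=1$, the factors for $S$ and $S\cup\{q\}$, $q\notin S$, cancel and $\omega_x=1$. So only the $x$ in $D^\circ=\{x: x_q\ge2\text{ for all }q\}$ matter. For binary variables, $D^\circ$ has one element, and its $\omega_x$ is the ratio in Equation 6.

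**Theorem 6** A prior is globally independent if and only if

$$
p(\theta)=\theta^\gamma\,H\big(\{\omega_x\}_{x\in D^\circ}\big) \tag{8}
$$

for some real constants $\gamma_x$ and some positive, twice differentiable function $H$ of $\prod_q(d_q-1)$ variables.

**Proof:** Let $p$ be globally independent. For each $q$, Lemmas 4 and 3 give an extension $P_q(\theta)=|\theta|^{\lambda_q}p(\theta/|\theta|)$ satisfying Equation 3 for the matrix of $X_q$.

These extensions coincide. Doubling all entries with $x_1=1$ is a row rescaling for $X_1$ and a column rescaling for every other $X_q$. It therefore multiplies $P_1/P_q=|\theta|^{\lambda_1-\lambda_q}$ by a constant. It multiplies $|\theta|$ by a factor that varies with $\theta$, so $\lambda_q=\lambda_1$. Write $P$ for the common extension.

Let $W_q$ be the space of real arrays on $D$ that do not depend on $x_q$, and let $W=W_1+\dots+W_n$. For $h\in W_q$, the entrywise product $\theta e^h$ is a column rescaling for $X_q$. Composing such rescalings, we see that

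$$
\ell(h)=\log P(\theta e^h)-\log P(\theta)
$$

does not depend on $\theta$ for any $h\in W$. Hence $\ell$ is additive on $W$. Being continuous, it is linear, so $\ell(h)=\sum_x\gamma_xh_x$ for some $\gamma\in\mathbb R^D$. Then $Q(\theta)=P(\theta)/\theta^\gamma$ satisfies $Q(\theta e^h)=Q(\theta)$ for all $h\in W$.

For $q\in S$, the array $x\mapsto\log\theta_{x^S}$ lies in $W_q$. Equation 7 thus shows that $\log\omega-\log\theta\in W$. Therefore $Q(\theta)=Q(\omega)$, which is Equation 8.

Conversely, assume Equation 8 and take any complete model, with last node $X_q$. Pairing $S$ with $S\cup\{q\}$ writes $\omega_x$ as a product of ratios, each between two entries of one column of the matrix of $X_q$. So the factor $H$ depends only on the parameters of $X_q$. Both $\theta^\gamma$ and the Jacobian are products of powers of conditional probabilities. The density of the parameters therefore factors over the nodes. ■

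Theorem 7 of [14] gives a sufficient condition in which $H$ may depend on the alternating products over all $2\times\dots\times2$ subtables, and its authors conjectured that the condition is also necessary. The pairing argument above applies to each such product, which gives their theorem. The $\omega_x$ are among these products, so Theorem 6 proves their conjecture.

## 5 Dirichlet Priors from a Minimal Set of Assumptions

We now add local independence at a single node. The characterization uses only Lemmas 3 and 4.

**Theorem 7 ([14, Theorem 9])** Let $m_1$ and $m_2$ be complete DAG models such that the first node $X_q$ of $m_1$ is the last node of $m_2$. A prior is Dirichlet if and only if

1. the parameters of $X_q$ are globally independent in $m_1$, and
2. the parameters of $X_q$ are globally and locally independent in $m_2$.

If either condition is omitted, or only the local independence in condition 2, then priors that are not Dirichlet become admissible.

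**Proof:** Assume both conditions. By Lemmas 4 and 3, Equation 3 holds for the matrix of $X_q$. Let $\theta_j$ and $w_j$ denote the $j$th columns of $\theta$ and $w$. Condition 2 gives $p(\theta)=G(c)\prod_jf_j(w_j)$ on $\Delta$.

Any table can be written as $\theta=(w/l)\,[lc]$, where $w/l\in\Delta$ has all column sums equal to $1/l$. By Equation 3,

$$
P(\theta)=(lc)^\beta\,p(w/l)=\text{const}\cdot\prod_jc_j^{\beta_j}f_j(w_j)=\prod_jP_j(\theta_j),
$$

where each $P_j$ is a positive continuous function of one column. Rescaling the rows now gives

$$
\prod_j\frac{P_j([a]\theta_j)}{P_j(\theta_j)}=a^\alpha .
$$

The columns vary independently, so each ratio is constant in $\theta_j$ and equals $P_j(a)/P_j(\mathbf 1)$, where $\mathbf 1$ is the vector of ones. Hence $t\mapsto\log P_j(e^t)-\log P_j(\mathbf 1)$ is additive on $\mathbb R^k$, and so linear. Each $P_j$ is thus a constant times a product of powers, and $p$ is Dirichlet.

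Conversely, a Dirichlet density times the Jacobian of a complete model is a constant times a product of powers of conditional probabilities. Both conditions follow.

For minimality, consider the priors proportional to

$$
1+r_1,\qquad 1+c_1,\qquad 1+e^{-\omega_x}\quad(\text{for a fixed }x\in D^\circ).
$$

By the Jacobians of Section 3, the first satisfies condition 1 and the second satisfies condition 2. The third is globally independent by the converse part of Theorem 6. All three are nonconstant and lie between two positive constants. None is Dirichlet, because if $\gamma_y\ne0$, then $\theta^\gamma$ tends to $0$ or $\infty$ as $\theta_y\to0$ with the other entries bounded away from zero. ■

## 6 Discussion

The proof is short for two reasons. The operators $R_i$ and $C_j$ remove the unknown functions $g$ and $f$ from Equation 1 at once, so no differential equation for them has to be solved. What remains, Equation 4, is linear in the table once its margins are fixed, and one subtraction separates its variables.

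Several ingredients are borrowed. Differentiating a functional equation is a classical method [1], applied to this problem in [6, 7, 14]. Merging variables and treating the entries of $\theta$ as unconstrained both appear in [14] (Lemmas 3, 8 and 12 there). Perturbations that preserve the margins are standard for contingency tables [5]. To our knowledge, the argument through Equations 4 and 5 and the necessity part of Theorem 6 for general networks are new. We cite [2, 13] for their results and have not compared their proofs with ours.

Rusakov and Geiger asked whether their regularity assumption can be removed. Appendix A gives a partial answer by replacing differentiability with continuity. We do not treat priors that vanish or are discontinuous, nor their question of whether global independence can be dropped from condition 2 of Theorem 7.

## A Proofs for Continuous Priors

This appendix is an extension, and nothing above depends on it. The prior was differentiated only in Lemma 3. The following lemma therefore shows that all the theorems hold for positive continuous priors, with $H$ continuous.

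**Lemma 8** The conclusion of Lemma 3 holds when the functions in Equation 1 are only positive and continuous.

**Proof:** Define $L$ as before, and fix nonconstant positive vectors $a,b$. By Equation 1,

$$
L([a]\theta)-L(\theta)=\varphi(\theta\mathbf 1),\qquad L(\theta[b])-L(\theta)=\psi(\theta^T\mathbf 1),
$$

where $\varphi$ and $\psi$ are continuous and homogeneous of degree zero. The function $\varphi$ is determined by $a$, and $\psi$ by $b$. Computing $L([a]\theta[b])-L(\theta)$ in both orders gives

$$
\varphi(\theta b)-\varphi(\theta\mathbf 1)=\psi(\theta^Ta)-\psi(\theta^T\mathbf 1). \tag{9}
$$

Choose $v$ with $v\cdot\mathbf 1=0$ and $v\cdot b=1$. Given a positive vector $x$, choose a table with $\theta b=x$. For every small $u\in\mathbb R^k$, Equation 9 at $\theta+uv^T$ reads

$$
\varphi(x+u)=\varphi(\theta\mathbf 1)+\psi\big(\theta^Ta+(a\cdot u)v\big)-\psi\big(\theta^T\mathbf 1+(\mathbf 1\cdot u)v\big).
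$$

So for $y$ near $x$ we can write $\varphi(y)=\varphi_1(s)+\varphi_2(t)$, where $s=\log(a\cdot y)$, $t=\log|y|$, and $\varphi_1,\varphi_2$ are continuous. Since $a$ is nonconstant, $y\mapsto(s,t)$ is an open map. On a small rectangle around the image of $x$, and for small real $\delta$, homogeneity gives

$$
\varphi_1(s+\delta)-\varphi_1(s)=\varphi_2(t)-\varphi_2(t+\delta).
$$

Both sides therefore depend on $\delta$ alone. The second differences of the continuous functions $\varphi_1,\varphi_2$ vanish, so they are affine there, with opposite slopes. Hence, near $x$,

$$
\varphi(y)=\kappa_a-\lambda_a\log\frac{a\cdot y}{|y|}. \tag{10}
$$

The logarithm is not constant on any open set, so the constants $\kappa_a,\lambda_a$ agree on overlapping neighborhoods. By connectedness, Equation 10 holds for all positive $y$. By symmetry, $\psi(y)=\kappa'_b-\mu_b\log\big((b\cdot y)/|y|\big)$. Equation 9 becomes

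$$
(\lambda_a-\mu_b)\,\log\frac{(a^T\theta b)\,|\theta|}{(a^T\theta\mathbf 1)(\mathbf 1^T\theta b)}=0 .
$$

Take $\theta=\mathbf 1\mathbf 1^T+\varepsilon uv^T$ with $u\cdot\mathbf 1=0$, $u\cdot a=1$ and small $\varepsilon>0$. The fraction equals $1+\varepsilon/(|a||b|)$, so $\lambda_a=\mu_b$. As $a$ and $b$ were arbitrary, these numbers have a common value $\lambda$.

Define $P$ with this $\lambda$. By Equation 10, $\log P([a]\theta)-\log P(\theta)$ does not depend on $\theta$. For constant $a$ the same holds by homogeneity. This difference is then a continuous additive function of $\log a$, so it equals $\alpha\cdot\log a$ for some $\alpha$. The same reasoning applies to $b$, and Equation 3 follows. ■
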